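# Noisy Blackbox Optimization with Drifting Fidelities: A Random Walk Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sen, Kandasamy and Shakkottai study noisy tree search with a continuous range of fidelities. We ask what the continuum is good for. If only the size of the bias is bounded, a geometric ladder of fidelities is as good, up to a factor of two in cost. The answer changes when cheap fidelities mainly *move* the landscape, as happens when good hyper-parameters shift with the amount of training data. For Lipschitz functions that drift with bounded speed and bounded compression, we show that a random walk on pairs (cell, fidelity) carries an optimum from a cheap fidelity to the target with $\tilde O(\epsilon^{-4})$ noisy queries, where $\epsilon$ is the simple regret. No convexity is assumed, and the exponent depends on neither the ambient dimension $D$ nor the near-optimality dimension. In contrast, a policy that skips a fixed interval of fidelities needs $\Omega(\epsilon^{-D-2})$ expensive queries. We also prove that $4$ is the best exponent valid in all dimensions.

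## 1 Introduction

Many design and model selection problems amount to maximizing an expensive function $f$ from noisy evaluations. Cheaper approximations $f_z$, indexed by a fidelity $z\in[0,1]$, are often available. Sen et al. [1] brought this setting into tree search. They assume a bound on $\|f_z-f\|_\infty$, and their algorithm MFHOO matches the fidelity of a query to the depth of its cell.

In that model the continuum is redundant. Suppose the cost is continuous, and round every fidelity up to the next one whose cost is a power of two, or to $z=1$. The answers still obey the bias bound and the cost at most doubles. So every guarantee that relies only on this bound survives.

Our driving example suggests that something has been lost. In hyper-parameter tuning, good configurations move with the fidelity; for instance, the best learning rate changes with the length of training [7]. A displaced peak produces a large bias, although the peak is intact and might be followed. Following it is not straightforward. Each local re-optimization is inexact, the errors accumulate, and near-optimal regions can split and merge on the way. Can a continuum of fidelities nevertheless replace the global search at the expensive end?

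The **main contributions** are the following.

***(i)*** In Section 3 we split the bias into a *drift* of the domain and a *residual*. Without drift this is the model of [1] for Lipschitz functions.

***(ii)*** In Section 4 we propose a random walk that moves both up and down in fidelity. It reaches the target in a number of steps quadratic in the drift (Theorem 1). Combined with tree search, it pays for the near-optimality dimension $d$ only at the cheap fidelity (Theorem 2). For power-law costs and $d\ge2$, we obtain the exact minimax exponent (Corollary 2).

***(iii)*** We prove that closely spaced fidelities are necessary (Theorem 3). We also prove that in high dimension no policy improves on the quadratic cost of the walk (Theorem 4), even though the optimum travels only $O(1/\epsilon)$ steps of length $\epsilon$.

## 2 Related Work

Noisy tree search reaches regret $\epsilon$ with $\tilde O(\epsilon^{-d-2})$ queries [4, 5]; see [15] for matching local lower bounds. After [1], Fiegel, Gabillon and Valko [2] settled the noiseless multi-fidelity problem up to logarithms. If bias $\epsilon$ costs $\epsilon^{-\gamma}$, their algorithm Kometo needs budget $\tilde O(\epsilon^{-d-\gamma})$, and this is optimal. With noise, averaging gives $\tilde O(\epsilon^{-d-\gamma-2})$. De Montbrun and Gerchinovitz [3] give instance-dependent bounds for certified algorithms. All these bounds multiply the number of near-optimal cells by the cost of an accurate fidelity. Under drift we remove this product. Continuous fidelities are also treated in [6], under a Gaussian process prior.

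Graduated optimization follows an optimum through a family of functions under local strong convexity [8]. Our walk is a form of simulated tempering [9], and its analysis uses the path method for Poincaré inequalities [10]. Two earlier results are closest in spirit. Guo, Tao and Chen [11] bound the error of annealed Langevin sampling by the Wasserstein action of a curve of measures, using exact gradients. Zhang, Liang and Charikar [12] study hitting times in place of mixing times, and use their stability under small perturbations. Our random paths are a variant of Brenier's generalized flows [14]. The graph exploration argument in Theorem 4 adapts the glued-trees lower bound of Childs et al. [13].

## 3 Problem Setting

The domain $\mathcal X$ is $[0,1)^D$ with opposite faces identified, and $\|\cdot\|$ is the sup-norm distance. The upper bounds hold for the ordinary cube with the same proofs.

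### 3.1 Function Evaluations

A query $(x,z)$ returns $f_z(x)$ plus centered $\sigma$-sub-Gaussian noise. The noise is drawn independently each time, from a law depending only on $(x,z)$. In the lower bounds it is $\mathcal N(0,\sigma^2)$. The query costs $\lambda(z)\ge1$, where $\lambda$ is non-decreasing and $\lambda(1)=\infty$ is allowed. The target is $f=f_1$, and $f^*=\max f$.

### 3.2 Regret

A policy spends at most $\Lambda$ and returns a point $\hat x$. Its simple regret is $S(\Lambda)=f^*-\mathbb E f(\hat x)$.

### 3.3 Partitions and Structural Assumptions

We use the tree of dyadic cubes. For $s=2^{-p}$, let $\mathcal P_s$ be the set of cells of side $s$, and let $x_v$ be the center of a cell $v$.

**Assumption 1.** Every $f_z$ is 1-Lipschitz. There are $C\ge1$ and $d\in[0,D]$ such that, for each dyadic $s$, at most $Cs^{-d}$ cells of $\mathcal P_s$ contain a point with $f\ge f^*-s$.

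The second part always holds with $d=D$ and $C=1$. Next, fix a known non-increasing *residual* $\zeta:[0,1]\to[0,\infty)$. Fix also a known continuous non-increasing *remaining drift* $r:[0,1]\to[0,1]$ with $r(1)=0$.

**Assumption 2.** There are $\kappa\ge1$ and a random path $(X_z)_{z\in[0,1]}$ in $\mathcal X$ such that each $X_z$ has a density between $1/\kappa$ and $\kappa$. For all $z\le z'$, almost surely,
$$\|X_z-X_{z'}\|\le r(z)-r(z')+\zeta(z),\qquad |f_z(X_z)-f(X_1)|\le\zeta(z).$$

The path is unknown to the policy. The basic example is $f_z=f\circ\Phi_z^{-1}$ plus an error of size $\zeta(z)$. Here the $\Phi_z$ are reparametrizations that move at bounded speed and have Jacobians in $[1/\kappa,\kappa]$, and $\Phi_1$ is the identity. One takes $X_z=\Phi_z(X_1)$ with $X_1$ uniform.

The density bounds and continuity give, for every $c$,
$$|\max f_z-f^*|\le\zeta(z),\qquad \|f_z-f\|_\infty\le r(z)+2\zeta(z),\qquad \mathrm{vol}\{f_z\ge c\}\le\kappa^2\,\mathrm{vol}\{f\ge c-\zeta(z)\}.\tag{1}$$
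Earlier algorithms therefore apply, with bias function $r+2\zeta$.

Constants in $O(\cdot)$ may depend on $D,C,\kappa$. The notation $\tilde O$ also hides logarithms and fixed problem parameters such as $\sigma$, but not $\lambda(0)$ or $\lambda(1)$.

## 4 Algorithms

Fix a dyadic resolution $s\le1/2$, and put
$$L=\log(6s^{-D-2}),\qquad n_s=\max\{1,\lceil2\sigma^2L/s^2\rceil\}.$$
An *estimate* of $f_z(x)$ is the mean of $n_s$ queries. Its error exceeds $s$ with probability at most $2e^{-L}=s^{D+2}/3$.

**When a good point is known at a cheap fidelity.** Algorithm 1 walks on $\Omega=\{0,\dots,m\}\times\mathcal P_s$. Let $F(k,v)$ be an estimate of $f_{z_k}(x_v)$. It is computed when first needed and then *kept fixed*.

> **Algorithm 1: Fidelity Walk**
>
> **Inputs:** a point $x_0$, fidelities $z_0<\dots<z_m$, the resolution $s$, an integer stride $w\ge1$.
> 1. Start at $\omega=(0,v)$, where $v$ contains $x_0$.
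> 2. While $\omega=(k,v)$ has $k<m$, make a step. With probability $1/2$ stay put. Otherwise:
>    - Propose $\omega'=(k\pm1,\,v+su)$, with a uniform sign and $u$ uniform in $\{-w-1,\dots,w+1\}^D$.
>    - If $\omega'\in\Omega$, move there with probability $\min\{1,e^{(F(\omega')-F(\omega))/(3s)}\}$.
> 3. Return the center of the current cell.

Because the estimates are fixed and the walk may go down in fidelity, it is a reversible Markov chain. Reversibility is what prevents the errors from accumulating.

**When no such point is known.** Algorithm 2 finds one by tree search. It then walks in blocks, so that expensive fidelities occur only in short walks.

> **Algorithm 2: MFTW (Multi-Fidelity Tree search and Walk)**
>
> **Inputs:** the budget $\Lambda$, the resolution $s$, a fidelity $a_0$ with $\zeta(a_0)\le s$.
> 1. Activate the root. For $t=1,1/2,\dots,s$, estimate $f_{a_0}$ at the centers of the active cells of side $t$. Keep the cells within $3t$ of the best estimate, and activate their children.
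> 2. Let $x$ be the center with the best estimate at side $s$. Put $a=a_0$.
> 3. While $r(a)>s$:
>    - Let $b$ be the first fidelity with $r(b)=r(a)/2$, and let $m=\lceil r(b)/s\rceil$.
>    - Choose $a=z_0<\dots<z_m=b$ with equal decrements of $r$.
>    - Replace $x$ by the output of Algorithm 1 started at $x$, with $w=1$ and fresh estimates. Put $a=b$.
> 4. Return $x$. If a query would exceed the budget, stop and return any point.

## 5 Theoretical Results

We begin with the guarantee for the walk. All proofs are in the appendices.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose $1\le m\le1/s$, $\zeta(z_0)\le s$, and $r(z_k)-r(z_{k+1})\le ws$ for all $k$. Suppose also that $f_{z_0}(x_0)\ge f^*-\eta$ with $\eta\ge0$. Put*
$$\tau=30\kappa^2(2w+3)^Dm^2,\qquad T=\lceil\tau(L+\eta/(6s))\rceil.$$
*With probability at least $1-3s$, Algorithm 1 stops within $T$ steps, uses at most $(T+1)n_s$ queries, and returns $\hat x$ with*
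$$f_{z_m}(\hat x)\ge f^*-\eta-3s(L+\log T+1).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put*
$$\Theta(s)=\sup\{\lambda(z)r(z)^2/s^2:\ z\ge a_0,\ r(z)\ge s/2\},$$
*with $\sup\emptyset=0$. There is $c=c(D,C,\kappa)$ such that MFTW has $S(\Lambda)=O(s\log^2(1/s))$ whenever*
$$\Lambda\ge c\,\Big(1+\frac{\sigma^2}{s^2}\Big)\big(\lambda(a_0)s^{-d}+\Theta(s)\big)\log^4(1/s).$$

We state the corollaries for a fixed $\sigma>0$. The first covers bounded costs, as in [1]. It follows by taking $a_0=0$ and noting that $\Theta(s)\le\lambda(1)/s^2$.

**Corollary 1.** *For a suitable $s$, MFTW satisfies*
$$S(\Lambda)=\tilde O\Big(\zeta(0)+\big(\lambda(0)/\Lambda\big)^{1/(d+2)}+\big(\lambda(1)/\Lambda\big)^{1/4}\Big).$$

**Illustrative Example.** Let the cost be the size of a training subsample, affine in $z$. Let $r(z)=1-z$ and $\zeta\equiv0$. Every fidelity with bias bound $\epsilon$ then costs nearly $\lambda(1)$, so earlier guarantees require a budget of order $\lambda(1)\epsilon^{-d-2}$. Up to logarithms, MFTW requires $\lambda(0)\epsilon^{-d-2}+\lambda(1)\epsilon^{-4}$.

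The second corollary covers power laws, as in [2].

**Condition 1.** The cost increases continuously from $\lambda(0)=1$ to $\lambda(1)=\infty$. Moreover $r=\lambda^{-1/\gamma}$ and $\zeta=\lambda^{-1/\gamma_0}$, where $0<\gamma_0\le\gamma$.

**Corollary 2.** *Under Condition 1, MFTW with suitable inputs has $S(\Lambda)=\tilde O(\Lambda^{-1/E})$, where*
$$E=2+\max\{d+\gamma_0,\ \gamma,\ 2\}.$$
*If $d\ge2$ and $C\ge5^D$, every policy has worst-case regret $\Omega(\Lambda^{-1/E})$.*

**Comparison with Kometo [2].** The total bias here is of order $\lambda^{-1/\gamma}$, for which the previous exponent is $2+d+\gamma$. For $d\ge2$, Corollary 2 lowers it by $\min\{d,\gamma-\gamma_0\}$.

Our next result shows that the gain in Corollary 1 requires closely spaced fidelities.

**Theorem 3.** *Let $r(z)=1-z$, $\zeta\equiv0$, $\kappa=1$ and $d=D$. Suppose a policy never uses a fidelity in $(a,b)$, and let $\epsilon\le(b-a)/4$. If*
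$$\Lambda\le\frac{\lambda(b)}4\Big\lfloor\frac{b-a}{2\epsilon}\Big\rfloor^D\max\{1,\sigma^2/\epsilon^2\},$$
*then $S(\Lambda)\ge\epsilon/4$ on some instance whose drift is a translation.*

In the Illustrative Example, MFHOO and Kometo both skip an interval of fixed length. With $M+1$ equally spaced fidelities and $M\le1/(4\epsilon)$, Theorem 3 requires about $(M\epsilon)^{-D}$ estimates above fidelity $0$. Theorem 1 with $w=\lceil1/(Ms)\rceil$ matches this within a factor $\tilde O(M^2)$.

Finally, one might hope to replace the $m^2$ steps of the walk by about $m$ steps of a cleverer tracking rule. This is impossible in high dimension.

**Theorem 4.** *Fix $\theta\in(0,1)$, $q\ge1$, $\sigma\ge0$ and $D\ge128/\theta+5$. Let $r(z)=1-z$, $\zeta\equiv\epsilon/\log^q(1/\epsilon)$, $\kappa=1$ and $d=D$. Consider any policy that is told $f_z$ for all $z\le1/2$ and makes at most*
$$N=(1+\sigma^2/\epsilon^2)\,\epsilon^{-2+\theta}$$
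*queries at higher fidelities. If $\epsilon$ is small enough in terms of $\theta,q,\sigma,D$, its simple regret is at least $\epsilon$ on some instance.*

On the same class with $q=3$, MFTW with $a_0=0$ and $s$ of order $\zeta$ has regret $o(\epsilon)$. It needs only $\tilde O((1+\sigma^2/\epsilon^2)\epsilon^{-2})$ queries above fidelity $0$. So the optimal dimension-free exponent is **exactly 4 with noise and exactly 2 without it**.

## 6 Conclusion

When fidelities move the landscape, a continuum of them lets the global search be done at the cheap end. The remaining cost is quadratic in the drift, and this is optimal among exponents valid in all dimensions. Theorem 4 uses a large $D$ and a small positive residual, so the exact exponent for small $D$, or for $\zeta\equiv0$, remains open. We have not addressed adaptation to unknown $r$ and $\zeta$, or unknown offsets between fidelities, and we report no experiments.

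## Appendix A: Regret Guarantees

The analysis of Algorithm 1 has two steps. **(i)** The unknown drift supplies paths to the top fidelity with little overlap, so the walk arrives quickly. **(ii)** By reversibility, it avoids poor states on the way.

We may suppose that all estimates are drawn in advance. Since $|\Omega|\le2s^{-D-1}$, they are all accurate to within $s$ with probability at least $1-s$. Fix such an $F$, and put
$$\pi(\omega)=e^{(F(\omega)-f^*)/(3s)}.$$
By (1), $\pi\le e$. Let $P$ be the one-step kernel on $\Omega$, without stopping. The proposal is symmetric, so $P$ is reversible with respect to $\pi$. It is lazy, hence positive semidefinite on $\ell^2(\pi)$.

Write $\omega\sim\omega'$ if $\omega'$ can be proposed from $\omega$, and let $Q=(2w+3)^D$. For such pairs, $\pi(\omega)P(\omega,\omega')\ge\min\{\pi(\omega),\pi(\omega')\}/(4Q)$. Summing over unordered pairs gives, for any $g:\Omega\to\mathbb R$,
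$$\langle g,(I-P)g\rangle_\pi\ge\frac1{4Q}\sum_{\omega\sim\omega'}\min\{\pi(\omega),\pi(\omega')\}\,(g(\omega)-g(\omega'))^2.\tag2$$

**Lemma 1.** *If $g$ vanishes on $\{m\}\times\mathcal P_s$, then $\|g\|_\pi^2\le\tau\langle g,(I-P)g\rangle_\pi$.*

*Proof.* Let $V_k$ be the cell containing $X_{z_k}$, and let $\omega_k=(k,V_k)$. Consecutive points are at most $(w+1)s$ apart, so $\omega_k\sim\omega_{k+1}$. The estimation error, the distance to the center and the residual give
$$|F(\omega_k)-f(X_1)|\le s+s/2+s\le3s.$$
Hence $Y=e^{(f(X_1)-f^*)/(3s)}$ satisfies $Y/e\le\pi(\omega_k)\le eY$ for every $k$.

Put $\delta_k=g(\omega_{k+1})-g(\omega_k)$. Since $g(\omega_m)=0$, Cauchy–Schwarz gives $\sum_kg(\omega_k)^2\le m^2\sum_{k<m}\delta_k^2$. Using $\mathbb P(V_k=v)\ge s^D/\kappa$, we get
$$\begin{aligned}\|g\|_\pi^2&\le\kappa s^{-D}\,\mathbb E\sum_k\pi(\omega_k)g(\omega_k)^2\le e\kappa s^{-D}m^2\,\mathbb E\Big[Y\sum_{k<m}\delta_k^2\Big]\\&\le e^2\kappa s^{-D}m^2\,\mathbb E\sum_{k<m}\min\{\pi(\omega_k),\pi(\omega_{k+1})\}\,\delta_k^2.\end{aligned}$$
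The path uses any given pair with probability at most $\kappa s^D$. Now apply (2) and $4e^2<30$. ∎

*Proof of Theorem 1.* The starting state $\omega^\circ$ has $F(\omega^\circ)\ge f^*-\eta-3s/2$.

**(i)** Let $P_0$ be the restriction of $P$ to the states with $k<m$. It is self-adjoint and positive semidefinite, and by Lemma 1 its norm is at most $1-1/\tau$. The probability of not stopping within $T$ steps is therefore
$$(P_0^T\mathbf 1)(\omega^\circ)\le\frac{\|P_0^T\mathbf1\|_\pi}{\pi(\omega^\circ)^{1/2}}\le e^{-T/\tau}\big(e|\Omega|\,e^{\eta/(3s)+1/2}\big)^{1/2}\le e^{1-L}|\Omega|\le s.$$

**(ii)** Reversibility gives $P^t(\omega^\circ,\omega)\le\pi(\omega)/\pi(\omega^\circ)$ for all $t$. So the probability of visiting, within $T$ steps, a state with $\pi(\omega)\le\pi(\omega^\circ)e^{-L}/T$ is at most $|\Omega|e^{-L}\le s$.

Outside these events, the final state has $F\ge F(\omega^\circ)-3s(L+\log T)$. The true value at its center is at most $s$ lower. Each step computes at most one new estimate. ∎

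*Proof of Theorem 2.* There are at most $2s^{-D}$ cells of side at least $s$. So all estimates in step 1 are accurate with probability at least $1-s$. Assume this, and write $g^*=\max f_{a_0}$.

At side $t$, the cell of a fixed maximizer has an estimate of at least $g^*-3t/2$, and no estimate exceeds $g^*+t$. This cell is therefore always kept. Every kept cell has $f_{a_0}\ge g^*-6t$ throughout. By (1) and Assumption 1, the kept cells have total volume at most
$$\kappa^2\,\mathrm{vol}\{f\ge f^*-8t\}\le\kappa^2C(8t)^{D-d}.$$
There are thus $O(t^{-d})$ of them. Step 1 costs $O(\lambda(a_0)n_ss^{-d}\log(1/s))$, and step 2 gives $f_{a_0}(x)\ge f^*-4s$.

Step 3 has at most $\log_2(1/s)$ blocks, and Theorem 1 applies to each. We may always take $\eta\le1$, so $\log T=O(\log(1/s))$. Each block then adds $O(s\log(1/s))$ to $\eta$. Hence $\eta=O(s\log^2(1/s))$ throughout, and $T=O(m^2\log^2(1/s))$.

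In each block $r(b)>s/2$, so $m\le2r(b)/s$. The block therefore costs $O(n_s\Theta(s)\log^2(1/s))$. Summing shows that the stated budget suffices.

At the last fidelity, (1) gives $\|f_a-f\|_\infty\le3s$. The total failure probability is $O(s\log(1/s))$, and the regret never exceeds $1$. ∎

## Appendix B: Skipped Fidelities and Power Laws

We use a standard change of measure.

**Lemma 2.** *Let $f^1,\dots,f^K$ be instances with $K\ge2$, let $(g_z)$ be a family of functions, and let $G_1,\dots,G_K$ be disjoint sets. At each fidelity the policy may use, suppose $f^i_z=g_z$ if $z<b$, and $|f^i_z-g_z|\le\epsilon\mathbf 1_{G_i}$ if $z\ge b$. Suppose every point outside $G_i$ has regret at least $\epsilon$ for $f^i$. If $\Lambda\le\frac14K\lambda(b)\max\{1,\sigma^2/\epsilon^2\}$, then $S(\Lambda)\ge\epsilon/4$ on some $f^i$.*

*Proof.* Let $\mathbb P_0$ and $\mathbb P_i$ be the laws of the run on $g$ and on $f^i$. Let $t_i$ be the expected number, under $\mathbb P_0$, of queries in $G_i$ at fidelities at least $b$. The average of the $t_i$ is at most $\frac14\max\{1,\sigma^2/\epsilon^2\}$.

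Coupling the two runs gives $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le t_i$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le\epsilon\sqrt{t_i}/(2\sigma)$. So the average distance is at most $1/4$, and the average of $\mathbb P_i(\hat x\in G_i)$ is at most $1/K+1/4\le3/4$. ∎

*Proof of Theorem 3.* Take $K=\lfloor(b-a)/(2\epsilon)\rfloor^D$ disjoint open cubes $G_i$ of side $2\epsilon$ in $[0,b-a]^D$, with centers $c_i$. Let $p_i(z)$ equal $0$ for $z\le a$, equal $c_i$ for $z\ge b$, and be affine in between. Put
$$f^i_z(x)=(\epsilon-\|x-p_i(z)\|)_+.$$
Assumption 2 holds with $X_z=X_0+p_i(z)$ and $X_0$ uniform. Apply Lemma 2 with $g_z=(\epsilon-\|\cdot\|)_+$ for $z\le a$ and $g_z=0$ for $z\ge b$. ∎

*Proof of Corollary 2.* Choose $a_0$ with $\lambda(a_0)=s^{-\gamma_0}$. Since $\lambda r^2=r^{2-\gamma}$, we have $\Theta(s)\le(2/s)^{\max\{2,\gamma\}}$. Theorem 2 gives the upper bound.

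For the lower bound, let $B$ be a cube made of $K=\lfloor\epsilon^{-d/D}/4\rfloor^D$ cubes $G_i$ of side $2\epsilon$, with centers $c_i$. Put
$$g=-\mathrm{dist}(\cdot,B),\qquad f^i=g+(\epsilon-\|\cdot-c_i\|)_+.$$
For $t\ge\epsilon$, the $t$-optimal set lies within distance $t$ of $B$, and $B$ has side at most $t^{1-d/D}$. This set therefore meets at most $5^Dt^{-d}$ cells of side $t$. For $t<\epsilon$ it meets at most $4^D$ cells.

Let $f^i_z=g$ when $\lambda(z)<\epsilon^{-\gamma_0}$, and $f^i_z=f^i$ otherwise. Assumption 2 holds with a constant path. By Lemma 2, regret below $\epsilon/4$ needs a budget $\Omega(\epsilon^{-2-d-\gamma_0})$.

Next consider the two translation instances
$$f_z^\pm(x)=-\|x\mp(\epsilon-r(z))_+e_1\|.$$
They agree unless $\lambda(z)>\epsilon^{-\gamma}$, and they differ by at most $2\epsilon$. At every point their regrets add up to at least $2\epsilon$. By Pinsker's inequality, regret below $\epsilon/2$ on both needs a budget $\Omega(\epsilon^{-2-\gamma})$. ∎

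## Appendix C: The Quadratic Lower Bound

We pump a peak through a hidden maze of tubes. The flow crosses the maze directly. A policy cannot see the direction of the flow, and so can only diffuse through it.

Throughout, $\epsilon\to0$. Let $j=\lfloor64/\theta\rfloor+1$, so that $D\ge2j+3$. Let $s$ be a power of two in $(\zeta/8,\zeta/4]$, and put
$$A=\lceil4\epsilon/s\rceil,\quad\Delta=10A,\quad\ell=\lceil\epsilon^{-16/j}\rceil,\quad K=\ell^j,\quad W=\lceil\epsilon^{-9}\rceil,\quad B=(8j\ell+1)\Delta^{D-1}.$$
Let $n$ be the largest even integer with $(2A+1)nB^2\le1/(2s)$. Since $A$ is polylogarithmic in $1/\epsilon$, we have $n=\epsilon^{-1+32/j+o(1)}$. Also $N+1\le\epsilon^{-4}$.

### C.1 The Random Instance

**The graph.** Arrange $(4A+2)n$ layers of $W$ vertices in a ring. Join consecutive layers by two independent uniform perfect matchings. Group the layers into *sections* $0,\dots,4A+1$ of $n$ layers each. There are at most $\epsilon^{-11}$ vertices.

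Give the vertices in even layers distinct uniformly random *keys* in $[\ell]^j$. Do the same, independently, for the odd layers. Keys of the two parities are regarded as different objects.

**The embedding.** Consider the lattice points $\Delta\cdot(\alpha,\beta,b,c,0,\dots,0)\in\mathbb R^{D-1}$ with $\alpha,\beta\in[\ell]^j$ and $b,c\in\{0,1\}$. The *slab* of an even vertex with key $\alpha$ consists of the points with this $\alpha$ and $b=0$. The slab of an odd vertex with key $\beta$ consists of those with this $\beta$ and $b=1$. Distinct vertices have disjoint slabs.

Represent an edge between keys $\alpha$ and $\beta$ by a *bridge*, the lattice edge from $(\alpha,\beta,0,0)$ to $(\alpha,\beta,1,0)$. For the second copy of a double edge, use $c=1$.

In the slab of each vertex $v$, choose a lattice tree with exactly $4j\ell$ nodes that contains the ends of its four bridges. Use a fixed rule that depends only on the set of these ends. Let $\Gamma_v$ be the union of this tree and the four bridges, and let $\Gamma=\bigcup_v\Gamma_v$. Two facts follow.

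- The set $\Gamma_v$ is determined by the key of $v$ and the *unordered* keys of its neighbors.
- If $u\ne v$ are not neighbors, then $\Gamma_u$ and $\Gamma_v$ are at distance at least $\Delta$.

**The functions.** Let $H(i)=(A-|i-A|)_+$ for $0\le i\le4A+1$, extended periodically. For $k=0,\dots,2A+1$, put $H_v(k)=H(\mathrm{section}(v)-k)$ and
$$\phi_k(y,\xi)=\max_v\min\big\{H_v(k),\ (A-\mathrm{dist}(y,\Gamma_v)-|\xi|)_+\big\},\qquad(y,\xi)\in\mathbb R^{D-1}\times\mathbb R.\tag3$$

We schedule $(2A+1)nB^2$ *moves* at the fidelities $\frac12+s,\frac12+2s,\dots$, all of which are at most $1$. A *round* is $B^2$ moves and a *stage* is $n$ rounds. If $k$ stages are complete at fidelity $z$, set
$$f_z(sx)=\tfrac s2\,\phi_k(x).$$
The support has diameter $O(\epsilon\ell)=o(1)$, so this defines a 1-Lipschitz function on $\mathcal X$. Its maximum $sA/2$ lies in $[2\epsilon,3\epsilon]$.

For $z\le1/2$, only sections $1,\dots,2A-1$ contribute to (3). For $z=1$, only sections $2A+2,\dots,4A$ contribute. Section $0$ never contributes. We call sections $0,\dots,2A$ *public*, and section $2A+1$ the *maze*.

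**Lemma 3.** *Every such instance satisfies Assumption 2 with $\kappa=1$.*

*Proof.* For $0\le i<A$, let $\Gamma^i$ be the set of integer points within distance $i$ of $\Gamma$. It is a disjoint union of cubes of $(2i+1)^{D-1}$ points, one around each node, and boxes of $(\Delta-2i-1)(2i+1)^{D-2}$ points, one around each lattice edge.

Let $U_v^i$ consist of the cubes and boxes of the tree of $v$, together with the boxes of its two bridges to the next layer. These sets are connected and partition $\Gamma^i$. For fixed $i$ they have the same size, which is at most $B$.

Place a token on each point of $\Gamma^i$. A move will permute the tokens, displacing each by at most $1$. Let $v^+$ be the successor of $v$ in the first matching. We claim that one round can carry all tokens of $U_v^i$ into $U_{v^+}^i$, for all $v$ at once.

Choose an exit point of $U_v^i$ adjacent to an entry point of $U_{v^+}^i$. In each set, join entry to exit by a simple path. These paths link up into disjoint cycles. Now repeat the following $|U_v^i|$ times.

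1. In each set, bring one of its original tokens to the exit, using at most $B-1$ adjacent transpositions inside the set.
2. Shift all cycles forward by one position.

Each repetition passes exactly one original token from every set to the next. Padding with idle moves proves the claim.

Put $\Psi(y,\xi)=A-\mathrm{dist}(y,\Gamma)-|\xi|$ on $\mathbb Z^D$. For $1\le h\le A$, the set $\{\Psi=h,\ \xi\ge0\}$ is the graph of a 1-Lipschitz function over $\Gamma^{A-h}$. The set $\{\Psi=h,\ \xi<0\}$ is such a graph over $\Gamma^{A-h-1}$, or is empty if $h=A$. Lift the moves to each of these sheets. Tokens with $\Psi\le0$ stay fixed, and $\phi_k=0$ there.

Consider a token with $\Psi=h$ that starts in section $i_0$. When exactly $k$ stages are complete, it lies over some $U_v^i$ with $v$ in section $i_0+k$ or $i_0+k+1$, counted around the ring. Only $v$ and its neighbors contribute to (3) at this point, and their heights are within $1$ of $H_v(k)$. So $\phi_k$ at the token is within $2$ of $\min\{H(i_0),h\}$, at all times.

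Choose a token uniformly from the whole grid of the torus. Let $X_z$ be $s$ times the sum of its position and a single offset drawn uniformly from $[-\frac12,\frac12)^D$. Moves are permutations, so $X_z$ is uniform. Moreover,
$$\|X_z-X_{z'}\|\le|z-z'|+s,\qquad|f_z(X_z)-f(X_1)|\le\tfrac s2\cdot4+s\le\zeta.\qquad∎$$

### C.2 Exploring the Maze

Given a point $sx$, round the first $2j$ coordinates of $x/\Delta$ to integers $(\alpha,\beta)$. The point *touches* the even vertex with key $\alpha$ and the odd vertex with key $\beta$, if they exist. No other vertex contributes to (3) at this point.

We count only queries above fidelity $1/2$, and we treat the output as one more query. Let $Z$ be the number of distinct maze vertices touched. Probabilities include the random instance.

**Lemma 4.** $\mathbb EZ\le100\,\epsilon^{-2+\theta}$.

*Proof.* If $\sigma\le\epsilon$, use $Z\le2(N+1)$. Otherwise fix a maze vertex $v$. Let $\mathbb P_v$ be the joint law of the graph, the keys and the run when $v$ and its neighbors are deleted from the maximum in (3). This deletion does not affect $z\le1/2$.

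Under $\mathbb P_v$, given the graph and all other keys, the run is independent of the key of $v$. That key is uniform over at least $K/2$ values. Hence $\mathbb P_v(v\text{ is touched})\le2(N+1)/K$.

Let $N_v$ count the observations at points that touch $v$ or one of its neighbors. The deletion changes only their means, each by at most $3\epsilon$. So $\mathrm{KL}(\mathbb P\|\mathbb P_v)\le9\epsilon^2\,\mathbb EN_v/(2\sigma^2)$. For any event $\mathcal E$, the variational formula for relative entropy, applied to $\mathbf 1_{\mathcal E}$, gives
$$\mathbb P(\mathcal E)\le\mathrm{KL}(\mathbb P\|\mathbb P_v)+2\,\mathbb P_v(\mathcal E).$$
Each query touches at most two vertices, so $\sum_vN_v\le10N$. Summing over $v$,
$$\mathbb EZ\le45N\epsilon^2/\sigma^2+4\epsilon^{-15}/K\le90\epsilon^{-2+\theta}+4\epsilon.\qquad∎$$

**Lemma 5.** *Let $t_0=n^2/(640\log(1/\epsilon))$. The probability that $Z\le t_0$ and a vertex in a section beyond $2A+1$ is touched is $o(1)$.*

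*Proof.* Reveal the public part of the graph with its keys. This determines $f_z$ for $z\le1/2$. Number the maze layers $1,\dots,n$, and call the last public layer $0$.

Consider an oracle that answers a key either with "unused", or with the section of its vertex and the unordered keys of its neighbors. Every query can be simulated with two calls. Among public vertices, only those in layer $0$ ever need a call. So there are at most $2\epsilon^{-4}$ calls, and they expose at most $8\epsilon^{-4}$ edges.

Sample the edges one at a time, and the keys, only when an answer needs them. A non-public vertex is *discovered* when an exposed edge first reaches it. Its *parent* is the vertex being called. There are two kinds of *accident*.

- A call names an undiscovered non-public vertex. Given the past, this has probability at most $2\epsilon^{-11}/K$.
- A newly exposed edge leads to an already discovered vertex. Given the past, this has probability at most $16\epsilon^{-4}/W$.

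The probability of any accident is therefore $O(\epsilon)$.

A *root* is a discovered vertex in layer $n/2$ with no ancestor in that layer. Its proper descendants are *blind*. Stop at the first accident, or when a blind vertex is discovered in layer $1$ or $n$. Call the second event an *exit*. A vertex beyond the maze cannot be touched unless the process stops.

Before the stop, the first call at a root or blind vertex returns its parent's key and three fresh uniform keys. One of the three children lies in the parent's layer, and the other two lie on the opposite side. Given the answer, each child is equally likely to be the one that turns back.

We may therefore couple the process, up to the stop, with an ideal one that has no accidents and no stop. In the ideal process, unseen keys are reported unused, and root and blind vertices are always answered as above. Layers of blind vertices range over $\mathbb Z$. The choices of which child turns back are then independent of each other and of all the answers.

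Condition on the answers in the ideal process. Along the path from a root to a given blind vertex, the layer increments $e_1,e_2,\dots\in\{\pm1\}$ form a Markov chain. It starts from $e_0=1$ and keeps its sign with probability $2/3$. Thus
$$\sum_{i=1}^te_i+\frac{e_t-e_0}2$$
is a martingale with increments bounded by $2$. An exit at depth $t$ below the root makes its absolute value at least $n/2-2\ge n/4$. For $t\le t_0$, Azuma's inequality bounds this probability by
$$2\exp\big(-n^2/(128t_0)\big)=2\epsilon^5.$$
There are at most $8\epsilon^{-4}$ blind vertices, so an exit at depth at most $t_0$ has probability $O(\epsilon)$.

In a deeper exit, more than $t_0$ ancestors have been called. They all lie in the maze, so $Z>t_0$. ∎

*Proof of Theorem 4.* By Lemma 3 the instances belong to the stated class. We have $t_0=\epsilon^{-2+64/j+o(1)}$ and $64/j<\theta$. Lemma 4 and Markov's inequality give $\mathbb P(Z>t_0)=o(1)$.

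By Lemma 5, with probability $1-o(1)$ the output touches no vertex beyond the maze. In that case $f(\hat x)=0$, while $f^*\ge2\epsilon$. The regret averaged over the random instance is therefore at least $\epsilon$ for small $\epsilon$, so some instance has regret at least $\epsilon$. ∎
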